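\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LOC}{\mathrm{LOC}}
\newcommand{\free}{\mathrm{free}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Local Optima of Tucker Approximation:\\
Constant-Factor Guarantees for Gaussian Tensors at Every Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank tensor regression relies on a Tucker projection that is computed only
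to a local optimum. A common justification is that all local optima have about
the same value. We examine this belief for an $n\times n\times n$ tensor with
independent standard Gaussian entries, as $n\to\infty$. With high probability,
every local optimum at Tucker rank $R$ captures at least $0.24$ of the optimal
squared norm, whatever the rank. The fraction is at least $2/3-o(1)$ if
$R\to\infty$, at least $0.819$ if $1\ll R\ll\sqrt n$, and $1-o(1)$ if
$R\gg\sqrt n$. For every fixed rank and every order at least three, we also
find the optimum: it is asymptotically $R$ times the rank-one optimum. In that
regime the belief fails in its literal form. Some local optimum is worse than
the global one by a constant factor, and adding a low-rank signal can make the
factor unbounded.
\end{abstract}

\section{Introduction}

Multiway data in climate science, neuroimaging and multi-task learning are
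often modeled by a tensor of low Tucker rank. Many algorithms for fitting such
models repeatedly project onto the set of low-rank tensors. For matrices the
projection is a truncated SVD. For tensors it is NP-hard \citep{hillar}, and
alternating methods \citep{hooi} can be expected to find only a local optimum.

How much is lost? \citet{ishteva} found numerically that different local optima
often have close values. \citet{yuliu} rely on this observation in their Tensor
Projected Gradient algorithm: they compute a local optimum by power iterations
and analyze it as an exact projection. No such principle holds for all tensors,
since a diagonal tensor has local optima supported on its small entries. The
meaningful question concerns random tensors. At rank one it belongs to the
theory of spherical spin glasses. At higher rank the Hessian depends on a core
with $R^3$ entries, which each local optimum chooses for itself. To our
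knowledge, the values of these local optima have not been bounded in terms of
the optimum at any rank above one.

In this paper we give such bounds at every rank, for Gaussian tensors with equal
side lengths and equal ranks in all modes. Table~\ref{tab} summarizes the
three-mode case. We count local optima with the Kac--Rice formula and then
remove the dependence on the core in two ways. For the upper bound, one explicit
test matrix controls the Hessian determinant for every core. For the lower
bound, local optimality forces an approximate solution of a matrix Dyson
equation, and a polynomial inequality on a box then bounds the norm of the core.

The upper bound is attained at every fixed rank, so it gives the asymptotic
value of the best Tucker approximation. It also lets us mark the limits of the
principle. At fixed rank the values do not concentrate at one point, and in the
presence of a signal a local optimum can be arbitrarily poor.

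\begin{table}[h]
\centering
\caption{Worst local optimum divided by the global optimum, in squared norm, for
an $n\times n\times n$ tensor. Each entry holds with probability tending to one.}
\label{tab}
\medskip
\begin{tabular}{l|l|l|c}
\hline
TENSOR & RANK & RATIO & THEOREM\\ \hline
Gaussian & any & at least $0.24$ & \ref{thm:main}\\
Gaussian & $R\to\infty$ & at least $2/3-o(1)$ & \ref{thm:main}\\
Gaussian & $1\ll R\ll\sqrt n$ & at least $0.819$ & \ref{thm:main}\\
Gaussian & $R\gg\sqrt n$ & $1-o(1)$ & \ref{thm:main}\\
Gaussian & fixed & at most $1-c_R$, with $c_R>0$ & \ref{thm:spread}\\
Gaussian plus rank-$R$ signal of norm $\sqrt n\ll\lambda\ll n$ & fixed
 & $O(n/\lambda^2)$ & \ref{thm:signal}\\ \hline
\end{tabular}
\end{table}

\section{Preliminary}

Calligraphic letters denote tensors. The order $d\ge3$ is fixed, $n\to\infty$,
and the rank $1\le R<n$ may depend on $n$. We put
\[
m=n-R,\qquad N=mR,\qquad D=R^d ,
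\]
so that each mode has $N$ parameters and the core has $D$. We write
\emph{whp} for ``with probability tending to one''.

\paragraph{Unfolding and Mode Product}
$\cS_{(i)}$ is the mode-$i$ unfolding and $\times_i$ is the mode-$i$ product.
For an $R\times R$ matrix $G$, the operator $G^{[i]}$ applies $G$ to mode $i$.
For an operator $\Gamma$ on $(\R^R)^{\otimes d}$, $\tr_{\ne i}\Gamma$ is its
partial trace over all other modes. The spectral norm $\|\cT\|_\sigma$ is the
largest inner product of $\cT$ with a unit rank-one tensor.

\paragraph{Gaussian Matrices and Free Models}
Let $Z=A_0-\sum_kg_kA_k$, where the $A_k$ are real symmetric $q\times q$
matrices and the $g_k$ are independent standard Gaussians. Define
\[
\eta(Y)=\sum_{k\ge1}A_kYA_k,\qquad \sigma^2=\|\eta(I)\|,\qquad
v=\max_{\|x\|=1}\Big\|\sum_{k\ge1}x_kA_k\Big\|_F .
\]
The free model is $Z_\free=A_0-\ell-\ell^*$ with $\ell=\sum_kA_k\otimes l_k$,
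where the $l_k$ are creation operators on the full Fock space. For the free
model, $\E$ denotes the matrix-valued vacuum expectation. The operator $\ell^*$
annihilates the vacuum and $\ell^*Y\ell=\eta(Y)$. Hence, as in \citet{lehner},
every $Y\succ0$ satisfies
\begin{equation}\label{eq:factor}
Y^{-1}+\eta(Y)-\ell-\ell^*=(I-Y\ell)^*\,Y^{-1}(I-Y\ell)\succeq0 .
\end{equation}
We use Gaussian concentration for Lipschitz functions and three published facts,
in which $C$ is a universal constant.
\begin{itemize}
\item[(F1)] For nonreal $z$, the matrix $G(z)=\E(Z_\free-z)^{-1}$ solves the
Dyson equation $(A_0-z-\eta(G(z)))G(z)=I$ \citep{ht}. Expanding at $z=\infty$
shows that $G(z)$ lies in every unital algebra that contains $A_0$ and is
preserved by $\eta$.
\item[(F2)] $\|\E(Z-z)^{-1}-G(z)\|\le Cv^2\sigma^2|\mathrm{Im}\,z|^{-5}$
\citep{bbvh}. The functions $(x-z)^{-1}$ span a dense subspace of $C_0(\R)$, so
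$\|\E\phi(Z)-\E\phi(Z_\free)\|\to0$ for each $\phi\in C_0(\R)$ as $v\sigma\to0$.
\item[(F3)] With probability at least $1-e^{-t^2}$, the spectrum of $Z$ lies
within $C(\sqrt{v\sigma}\,(\log q)^{3/4}+vt)$ of that of $Z_\free$ \citep{bbvh}.
\end{itemize}

\section{Related Work}

\citet{abc} count the local optima of the spherical $p$-spin model, which is
symmetric rank-one approximation, and locate them between two explicit energies.
\citet{subag} proves a matching second moment estimate. \citet{draisma} count
critical rank-one approximations of nonsymmetric tensors. For the spectral norm
of a nonsymmetric Gaussian tensor, \citet{dartois} prove an upper bound by
Kac--Rice, and \citet{bates} prove the matching lower bound. Our upper bound
extends the former to Tucker rank $R$, and Section~\ref{sec:app} uses the latter.
Spurious optima under a rank-one signal are studied by \citet{bmmn} and
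\citet{biroli}.

At higher rank, covering arguments show that the optimum is $O(nR+R^d)$, as in
\citet{rauhut}. They do not give the constant. \citet{frandsen} show that a
regularized Tucker objective has no bad local minima when the tensor has exactly
low rank, and \citet{gema} apply Kac--Rice to overcomplete CP decomposition.
The use of the Dyson equation to evaluate Kac--Rice determinants follows
\citet{bbm} and \citet{mckenna}. What is new here is to control it uniformly
over a core whose size may grow with $n$.

\section{Local Optima of Tensor Projection}

\subsection{Tensor Projection}

Let $\cT\in(\R^n)^{\otimes d}$, and let $U=(U_1,\dots,U_d)$ consist of
$n\times R$ matrices with orthonormal columns. Projecting $\cT$ onto Tucker rank
$R$ amounts to maximizing
\[
f(U)=\|\cS\|_F^2,\qquad \cS=\cT\times_1U_1^\top\cdots\times_dU_d^\top ,
\]
over a product of $d$ Grassmannians. Unless stated otherwise, $\cT$ has
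independent standard Gaussian entries. In the slice-wise regression model of
\citet{yuliu}, with orthonormal predictors and standard Gaussian noise, the
least squares estimate is the projection of $\cW+\cT$, where $\cW$ is the true
coefficient tensor. We treat $\cW=0$ first and return to $\cW\ne0$ in
Section~\ref{sec:app}.

\begin{definition}[Local Optimum]
A local optimum is a point where the gradient of $f$ vanishes and the Hessian is
negative semidefinite. This includes every local maximizer. We write $\LOC$ for
the smallest value of $f$ at a local optimum and $\OPT$ for the maximum of $f$.
\end{definition}

\subsection{Bounds on Local Optima}

Let $h(\kappa)=\kappa^2-1-2\log\kappa\ge0$. The function
$d\,h(\kappa)-(\kappa^{-1}-\kappa)^2$ increases from $-\infty$ on
$(0,(d-1)^{-1/2})$ and then decreases to zero at $\kappa=1$. It therefore has a
unique root $\kappa_d$ in that interval. Define $s_d$ by
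\[
\sqrt{s_d}=d\kappa_d+\sqrt{d\,h(\kappa_d)}=\kappa_d^{-1}+(d-1)\kappa_d .
\]
Then $s_d>4(d-1)$, and $s_3\approx8.237$. The substitution
$\sqrt d\,E=\kappa^{-1}+(d-1)\kappa$ turns the complexity function of
\citet{abc} into $\frac1{2d}[d\,h(\kappa)-(\kappa^{-1}-\kappa)^2]$. Thus
$s_d=dE_0(d)^2$, where $E_0(d)$ is their ground state constant.

\begin{theorem}[Upper Bound]\label{thm:upper}
Suppose $D/N\to\alpha<\infty$. For $0<\kappa<(d-1)^{-1/2}$ let
\[
\Psi_\kappa(s)=d\,h(\kappa)-(\sqrt s-d\kappa)_+^2+\alpha\log(es/\alpha),
\]
where the last term is zero if $\alpha=0$. For every compact interval
$J\subset(0,\infty)$, the expected number of local optima with $f/N\in J$ is at
most $\exp\{\frac N2\sup_J\Psi_\kappa+o(N)\}$. If $\alpha=0$, then
$\OPT\le(s_d+o(1))N$ whp.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose $D=O(N)$. Then $\LOC\ge(d-1-o(1))N$ whp. If also $R\to\infty$, then whp
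\[
\LOC\ge(1-o(1))\Big(\sqrt{(2d-1)N}+\sqrt D\Big)^2,
\qquad\text{and for $d=3$,}\qquad \LOC\ge\Big(\frac{27}4-o(1)\Big)N .
\]
\end{theorem}

\begin{theorem}[Main]\label{thm:main}
Let $\cT$ be an $n\times n\times n$ standard Gaussian tensor. The following hold
whp.
\begin{enumerate}
\item[(a)] For any sequence of ranks, $\LOC\ge0.24\,\OPT$.
\item[(b)] If $R\to\infty$, then $\LOC\ge(2/3-o(1))\OPT$.
\item[(c)] If $R\to\infty$ and $R=o(\sqrt n)$, then
$(6.75-o(1))nR\le\LOC\le\OPT\le8.24\,nR$.
\item[(d)] If $R/\sqrt n\to\infty$, then $\LOC$ and $\OPT$ both equal
$(1+o(1))R^3$.
\end{enumerate}
\end{theorem}

\section{Theoretical Analysis}

We first derive a counting formula. We then bound the determinant in it, which
gives Theorem~\ref{thm:upper}, and the probability that the Hessian is
semidefinite, which gives Theorem~\ref{thm:lower}. By passing to subsequences,
we may assume that $R$ is constant or tends to infinity, and that $D/N$ has a
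limit in $[0,\infty]$.

\subsection{Counting Local Optima}

By rotation invariance it suffices to expand $f$ where each $U_i$ spans the
first $R$ coordinates. Use the chart
$U_i=\binom{I}{A_i}(I+A_i^\top A_i)^{-1/2}$ with $A_i\in\R^{m\times R}$. Let
$\cT_i$ be the block of $\cT$ in which only index $i$ exceeds $R$, and
$\cT_{ij}$ the block in which only indices $i$ and $j$ do. These blocks and the
core $\cS$ are independent. Put
$\Lambda_i=m^{-1}\cS_{(i)}\cS_{(i)}^\top$ and
$\Lambda=\bigoplus_iI_m\otimes\Lambda_i$. On $A=(A_1,\dots,A_d)\in\R^{dN}$,
define a linear map $L$ and a symmetric matrix $X$ by
\[
LA=\frac1{\sqrt m}\sum_i\cT_i\times_iA_i^\top,\qquad
\langle A,XA\rangle=\frac2m\sum_{i<j}
\langle\cS,\cT_{ij}\times_iA_i^\top\times_jA_j^\top\rangle .
\]
With $\gamma_i=(\cT_i)_{(i)}\cS_{(i)}^\top$, Taylor expansion gives
\begin{equation}\label{eq:taylor}
f(A)=f(0)+2\langle\gamma,A\rangle-m\langle A,MA\rangle+O(\|A\|^3),
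\qquad M=\Lambda-X-L^\top L .
\end{equation}
So a local optimum is a point with $\gamma=0$ and $M\succeq0$. By Schur
complements, $M\succeq0$ is equivalent to
\[
Z=\begin{pmatrix}I_D&-L\\-L^\top&\Lambda-X\end{pmatrix}\succeq0 .
\]
Given $\cS$, this is a Gaussian matrix with mean $\Delta=I_D\oplus\Lambda$. We
call its first block the core block. For
$Y=\Gamma\oplus\bigoplus_iI_m\otimes G_i$, a direct computation gives
\begin{equation}\label{eq:eta}
\eta(Y)=\Big(\sum_iG_i^{[i]}\Big)\oplus\bigoplus_iI_m\otimes\frac1m
\Big(\tr_{\ne i}\Gamma+\cS_{(i)}\sum_{j\ne i}G_j^{[j]}\cS_{(i)}^\top\Big).
\end{equation}
The block of $L$ built from $\cT_i$ has squared Frobenius norm
$R\|\cT_i\|_F^2/m$. The block of $X$ built from $\cT_{ij}$ has squared Frobenius
norm at most $f\|\cT_{ij}\|_F^2/m^2$. Hence
\begin{equation}\label{eq:v}
v^2=O(R/m)=o(1)\qquad\text{when $f=O(N)$ and $D=O(N)$.}
\end{equation}

\begin{lemma}[Counting]\label{lem:count}
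Almost surely, every local optimum has $\Lambda\succ0$. Let $\mathfrak A$ be a
measurable set of cores that is invariant under orthogonal changes of basis in
each mode. The number $\#\mathfrak A$ of local optima with core in $\mathfrak A$
satisfies
\begin{equation}\label{eq:kr}
\E\,\#\mathfrak A\le e^{dN/2}\,\E\Big[\one_{\mathfrak A}(\cS)\,
(\det\Lambda)^{-1/2}\,\E\big(\det M\,\one_{M\succeq0}\mid\cS,\gamma=0\big)\Big].
\end{equation}
A condition on the spectrum of $M$ may be imposed on both sides.
\end{lemma}

\begin{proof}
Fix $U$. If $\Lambda_i\succ0$, then $\gamma_i=0$ imposes $N$ independent linear
conditions on $\cT_i$. If $\Lambda_iz=0$ with $z\ne0$, then testing $M\succeq0$
on all $A_i=az^\top$ forces $\cT_i=0$, which is at least $N$ conditions. A
singular $\Lambda$ is one further condition on $\cS$. So the tensors for which
$U$ is a local optimum with singular $\Lambda$ lie in a semialgebraic set of
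codimension at least $dN+1$. Since $U$ has $dN$ parameters, the union over $U$
is a null set.

Where $\Lambda\succ0$, the map $\cT\mapsto\gamma$ is a submersion. By Sard's
theorem these critical points are almost surely nondegenerate, and the
Kac--Rice (coarea) formula applies. Given $\cS$, the density of $\gamma$ at zero
is $(2\pi m)^{-dN/2}(\det\Lambda)^{-1/2}$, and the Jacobian is $m^{dN}|\det M|$.
Each Grassmannian has volume
\[
\prod_{j=1}^R\frac{\pi^{m/2}\,\Gamma(j/2)}{\Gamma((m+j)/2)}\le(2\pi e/m)^{N/2},
\]
because the factor $j=1$ is the largest and
$\Gamma(x+\frac12)\ge\sqrt\pi(x/e)^x$. Multiplying gives \eqref{eq:kr}.
\end{proof}

Let $p(\cS)=\Prob(M\succeq0\mid\cS,\gamma=0)$. The diagonal blocks of $X$
vanish, so $M\succeq0$ implies $\det M\le\det(\Lambda-X)\le\det\Lambda$. The
mean eigenvalue of $\Lambda$ is $f/N$. Therefore
\begin{equation}\label{eq:crude}
\E\,\#\mathfrak A\le\E\big[\one_{\mathfrak A}\,e^{dN/2}(\det\Lambda)^{1/2}p(\cS)\big]
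\le\E\big[\one_{\mathfrak A}\,(ef/N)^{dN/2}p(\cS)\big],
\end{equation}
where $f=\|\cS\|_F^2$ has the $\chi^2_D$ law. For large $K$ and $f>KN$ we have
$(ef/N)^{dN/2}\le e^{f/8}\le e^{f/4-KN/8}$, so
\begin{equation}\label{eq:large}
\Prob(\OPT>KN)\le2^{D/2}e^{-KN/8}.
\end{equation}

\subsection{The Upper Bound}

The next lemma tests the determinant against a matrix with mean close to
$\kappa\Lambda^{-1/2}$. This choice cancels the factor $(\det\Lambda)^{-1/2}$ in
\eqref{eq:kr} and turns the remaining dependence on the core into a square.

\begin{lemma}[Determinant]\label{lem:det}
Suppose $D=O(N)$. Fix $K$, $B\ge e$ and $0<\kappa<(d-1)^{-1/2}$. Let $P_i$ be
the spectral projection of $\Lambda_i$ on $[1/B,B]$, and put
$G_i=\kappa\Lambda_i^{-1/2}P_i$ and $\cV=\sum_iG_i^{[i]}\cS$. Uniformly over
cores with $\Lambda\succ0$ and $f\le KN$,
\begin{multline}\label{eq:det}
e^{(dN-f)/2}(\det\Lambda)^{-1/2}\,
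\big(\E[\det(\Lambda-X)^2\one_{\Lambda\succeq X}\mid\cS]\big)^{1/2}\\
\le\exp\Big\{\frac{dN}2h(\kappa)-\frac12\|\cS-\cV\|_F^2
+\frac m2\sum_{\lambda\notin[1/B,B]}\log(e\lambda)+o(N)\Big\},
\end{multline}
where $\lambda$ runs over the eigenvalues of $\Lambda_1,\dots,\Lambda_d$.
Moreover $\|\cV\|_F\le d\kappa\sqrt N$.
\end{lemma}

\begin{proof}
By the inequalities of Fischer and Hadamard, deleting the eigenvectors outside
$[1/B,B]$ costs at most a factor $\prod\lambda^m$ in the determinant. Together
with their share of $e^{dN/2}(\det\Lambda)^{-1/2}$, this gives the sum in
\eqref{eq:det}. From now on $\Lambda$, $X$ and $\eta$ are compressed to the
remaining space, of dimension $N'\le dN$, and there is no core block. Let
$G=\bigoplus_iI_m\otimes G_i$ and $\Lambda'=G^{-1}+\eta(G)$. Constants may
depend on $d,K,B,\kappa$.

We first work in the free model $X_\free=\ell+\ell^*$. By \eqref{eq:eta},
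$\eta(I)\preceq(d-1)\Lambda$. Hence $\sigma=O(1)$ and
\[
\|\ell G\|^2=\|G\eta(I)G\|\le(d-1)\kappa^2<1 .
\]
So $I-G\ell=G(I-\ell G)G^{-1}$ has a bounded inverse. By \eqref{eq:factor}, the
spectrum of $\Lambda'-X_\free$ lies in a fixed interval $[c,C]$ with $c>0$.
Since $(I-G\ell)^*$ acts as the identity on the vacuum,
$\E(\Lambda'-X_\free)^{-1}=G$.

The same holds for $Q_t=G^{-1}+t\eta(G)-\sqrt t\,X_\free$ with $0\le t\le1$.
The identity $Q_t^{-1}Q_t=I$ then gives
$\tr\E[Q_t^{-1}\sqrt t\,X_\free]=t\tr G\eta(G)$. Thus
$\frac d{dt}\tr\E\log Q_t=\frac12\tr G\eta(G)$, and
\[
\tr\E\log(\Lambda'-X_\free)=-\log\det G+\tfrac12\tr G\eta(G).
\]

Now choose a smooth positive function $\psi$ that equals $1/x$ on $[c,C]$ and
equals $1$ outside a compact set. Put $\chi(x)=x\psi(x)-\log\psi(x)-1$, which
equals $\log x$ on $[c,C]$. For $H\succeq0$ and $W\succ0$ we have
$\log\det H\le\tr WH-\log\det W-N'$. With $W=\psi(\Lambda'-X)$, this shows that
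on the event $\Lambda\succeq X$,
\[
\log\det(\Lambda-X)\le F:=\tr[\psi(\Lambda'-X)(\Lambda-\Lambda')]
+\tr\chi(\Lambda'-X).
\]
Both $\psi$ and $\chi$ are Lipschitz, so $F$ is $O(v\sqrt N)$-Lipschitz in the
Gaussian variables. By \eqref{eq:v}, $\frac12\log\E e^{2F}\le\E F+o(N)$. Both
functions are affine up to a compactly supported term, so (F2) gives
\[
\E F=\tr G\Lambda-N'-\log\det G-\tfrac12\tr G\eta(G)+o(N).
\]
Finally, $\|G_i^{[i]}\cS\|_F^2=m\tr G_i^2\Lambda_i=\kappa^2m\,\mathrm{rank}P_i$.
This bounds $\|\cV\|_F$, and with \eqref{eq:eta} it gives
\[
\tr G\Lambda=\langle\cS,\cV\rangle,\qquad
\tr G\eta(G)=\|\cV\|_F^2-\kappa^2N',\qquad
\log\det G=N'\log\kappa-\tfrac12\log\det\Lambda .
\]
Adding $\frac12(N'-f-\log\det\Lambda)$ to $\E F$ therefore gives
$\frac{N'}2h(\kappa)-\frac12\|\cS-\cV\|_F^2+o(N)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given $\cS$, the matrix $X$ is independent of $\gamma$. So by \eqref{eq:kr}, the
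expected count is at most the integral of \eqref{eq:det} against
$(2\pi)^{-D/2}d\cS$. Take $K\ge\max J$. Eigenvalues below $1/B$ contribute
negatively to the exponent. Those above $B$ contribute at most
$dKN\log(eB)/(2B)$, since $m\tr\Lambda_i=f$. Also
$\|\cS-\cV\|_F\ge(\sqrt f-d\kappa\sqrt N)_+$.

The set $\{f\le sN\}$ has measure at most $(esN/D)^{D/2}$. Splitting $J$ into
short intervals and letting $B\to\infty$ proves the first claim. If $\alpha=0$,
then $\Psi_{\kappa_d}(s)\le-2\delta\sqrt{d\,h(\kappa_d)}$ whenever
$\sqrt s\ge\sqrt{s_d}+\delta$. Together with \eqref{eq:large}, this gives for
every fixed $\delta>0$
\begin{equation}\label{eq:tail}
\Prob\big(\sqrt{\OPT/N}\ge\sqrt{s_d}+\delta\big)
\le\exp\{-c_d\,\delta N+o(N)\},\qquad c_d=\sqrt{d\,h(\kappa_d)},
\end{equation}
which proves the second claim.
\end{proof}

\subsection{The Lower Bound}

Suppose $D=O(N)$. By \eqref{eq:crude} and \eqref{eq:large}, there are constants
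$K$ and $K'$ such that whp the core of every local optimum satisfies
\begin{equation}\label{eq:adm}
f\le KN\qquad\text{and}\qquad p(\cS)\ge e^{-K'N}.
\end{equation}
It remains to bound $f$ from below along any deterministic sequence of such
cores.

Fix $B\ge2K$. In this subsection $P_i$ is the spectral projection of $\Lambda_i$
on $[0,B]$, which has rank at least $(1-K/B)R$. Compress the $i$th block of $Z$
to the range of $I_m\otimes P_i$, keeping the symbols $Z$, $\Delta$ and $\eta$.
Then $\|\Delta\|$ and $\sigma$ are bounded. Let $\mathfrak B$ be the algebra of
matrices $\Gamma\oplus\bigoplus_iI_m\otimes G_i$ with $G_i$ acting on the range
of $P_i$. For $Y\in\mathfrak B$, let $|Y|$ be the largest over the $d+1$ blocks
of the Frobenius norm divided by the square root of the dimension.

\begin{lemma}[Dyson Equation]\label{lem:dyson}
Fix $\varepsilon\in(0,1)$ and assume \eqref{eq:adm}. If $R\to\infty$, there is a
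real positive definite $Y\in\mathfrak B$ with
\begin{equation}\label{eq:dyson}
|\Delta+\varepsilon I-Y^{-1}-\eta(Y)|\to0 .
\end{equation}
If $R$ is fixed, the same holds after the core block is deleted from $Z$.
\end{lemma}

\begin{proof}
Write $Z=Z_+-Z_-$ for the positive and negative parts. The norm $\|Z_-\|_F$ is
the distance to the semidefinite cone, so it is $v$-Lipschitz in the Gaussian
variables. Conditionally on $\gamma=0$, it vanishes with probability at least
$e^{-K'N}$. Its conditional mean is therefore at most $v\sqrt{2K'N}$. Removing
the conditioning adds an independent Gaussian vector in a space of dimension at
most $dN$. By \eqref{eq:v},
\[
\E\|Z_-\|_F=O(v\sqrt N)=O(R).
\]

Let $Y$ be the orthogonal projection of $\E(Z_++\varepsilon)^{-1}$ onto
$\mathfrak B$. This projection is positive and unital, and it contracts both the
operator norm and the Frobenius norm. We have $Y\preceq\varepsilon^{-1}I$. Also
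$Y\succeq cI$, by operator Jensen and $\E Z_+\preceq I+\Delta^2+\eta(I)$.

Fix $\tau\in(0,1)$ and put $z=-\varepsilon+\mathrm i\tau$. For real $x$,
\[
\Big|\frac1{x-z}-\frac1{x_++\varepsilon}\Big|
\le\frac\tau{\varepsilon^2}+\frac{x_-}{\tau\varepsilon}.
\]
By (F1), $G(z)\in\mathfrak B$. Hence (F2) gives $G(z)=Y+E_1+E_2$ with
$E_1,E_2\in\mathfrak B$, $\|E_1\|\le\tau/\varepsilon^2+o(1)$ and
$\|E_2\|_F=O(R)$. Now $R^2=o(N)$, and $R^2=o(D)$ if $R\to\infty$. So
$|E_2|\to0$ in both cases of the lemma.

The map $\eta$ is bounded in operator norm, and it is also bounded for
$|\cdot|$. For the terms of \eqref{eq:eta} that involve the core block, this
follows from $D=O(N)$. Each other term is a completely positive map which, like
its adjoint, sends $I$ to at most $BI$. Such a map multiplies Frobenius norms by
at most $B$.

Substitute $G(z)=Y+E_1+E_2$ in the Dyson equation and use
$\|G(z)\|\le1/\tau$. We obtain
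$|(\Delta+\varepsilon I-\eta(Y))Y-I|\le C\tau+o(1)$, with $C$ independent of
$\tau$. Since $Y$ does not depend on $\tau$ and $Y^{-1}$ is bounded,
\eqref{eq:dyson} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $R$ is fixed. By the first bound in \eqref{eq:crude}, cores
with $f\le KN$ and an eigenvalue of $\Lambda$ below $\delta$ contribute at most
$\delta^{m/2}(eKR)^{dN/2}$. For a small constant $\delta$ we may thus assume
$\Lambda\succeq\delta I$. Take $B>KR$, so that $P_i=I$. For large $n$,
\eqref{eq:dyson} gives $G_j\succeq(\Lambda_j+2\varepsilon)^{-1}$, and the trace
of its first block gives
\[
f+2\varepsilon N\ge\sum_{j\ne1}m\tr G_j\Lambda_j
\ge(d-1)N\frac{\delta}{\delta+2\varepsilon}.
\]
Letting $\varepsilon\to0$ proves the claim for fixed $R$.

Now let $R\to\infty$. In mode $i$, use an eigenbasis of $G_i$ with eigenvalues
$a_{i,r}$, extended by $a_{i,r}=0$ outside the range of $P_i$. Let
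$k=(k_1,\dots,k_d)$ index the core in these bases. The core block of
\eqref{eq:dyson} shows that all but $o(D)$ indices satisfy
\begin{equation}\label{eq:core}
0<1/\Gamma_{kk}\le(\Gamma^{-1})_{kk}\le1+2\varepsilon-\sum_ia_{i,k_i}.
\end{equation}
Choose $\delta_n\to0$ so that there are fewer than $\delta_n^dD$ exceptions. Let
$a_i^*$ be the $\lceil\delta_nR\rceil$th largest of the $a_{i,r}$. Then
$\sum_ia_i^*\le1+2\varepsilon$, since otherwise there would be at least
$\delta_n^dD$ exceptions.

Let $I_i=\{r:0<a_{i,r}\le a_i^*\}$. Then $|I_i|\ge\rho R$ with
$\rho=1-K/B-o(1)$. Put $b_{i,r}=a_{i,r}/(1+3\varepsilon)$ for $r\in I_i$ and
$b_{i,r}=0$ otherwise, and let $e_k=\sum_ib_{i,k_i}$. For \emph{every} $k$ we now
have $e_k\le(1+2\varepsilon)/(1+3\varepsilon)<1$.

Take the $r$th diagonal entry of block $i$ in \eqref{eq:dyson}. Using
\eqref{eq:eta}, \eqref{eq:core} and $b\le a$, we get for $r\in I_i$
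\begin{equation}\label{eq:scalar}
\sum_{k:k_i=r}\cS_k^2\,(1-e_k+b_{i,r})\ \ge\
\frac1{1+3\varepsilon}\Big(\frac m{b_{i,r}}+\sum_{k:k_i=r}\frac1{1-e_k}\Big)
-\varepsilon m-\theta_{i,r},
\end{equation}
where $\sum_{i,r}|\theta_{i,r}|=o(N)$. We sum these inequalities with two
choices of weights.

\emph{First choice.} Use the weights $1+(d-1)b_{i,r}$. Writing
$b_i=b_{i,k_i}$, the coefficient of $\cS_k^2$ on the left is at most
\[
\sum_i\big(1+(d-1)b_i\big)(1-e_k+b_i)=d-(d-1)\sum_{i\ne j}b_ib_j\le d .
\]
On the right keep only $k\in\prod_iI_i$, and let $\bar e$ be the mean of $e_k$
over this set. Jensen's inequality gives
\[
df+\varepsilon d^2N+o(N)\ \ge\ \frac{\rho^d}{1+3\varepsilon}
\Big[N\Big(\frac{d^2}{\bar e}+d(d-1)\Big)
+D\,\frac{d+(d-1)\bar e}{1-\bar e}\Big].
\]
With $u=(1-\bar e)/\bar e$, the bracket equals
\[
d(2d-1)N+dD+d^2Nu+\frac{(2d-1)D}u\ \ge\
d\Big(\sqrt{(2d-1)N}+\sqrt D\Big)^2 .
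\]

\emph{Second choice.} Let $d=3$. Choose $\beta_i\ge\max_rb_{i,r}$ with
$\beta_1+\beta_2+\beta_3=1$, and use the weights $(1-\beta_i)b_{i,r}$. The
coefficient of $\cS_k^2$ is $\sum_i(1-\beta_i)b_i(1-\sum_{j\ne i}b_j)$. It is
affine in each $b_i$, so its maximum on the box $\prod_i[0,\beta_i]$ is attained
at a vertex. Let $\Pi=\prod_i(1-\beta_i)\le8/27$. At vertices with one, two and
three nonzero coordinates, the values are respectively
\[
\beta_i(1-\beta_i)\le\Pi,\qquad\Pi,\qquad\Pi-2\beta_1\beta_2\beta_3 .
\]
On the right keep only the terms $m/b_{i,r}$. Since $\sum_i(1-\beta_i)=2$,
\[
\frac8{27}f+3\varepsilon N+o(N)\ge\frac{2\rho N}{1+3\varepsilon}.
\]
Letting $\varepsilon\to0$ and $B\to\infty$ proves both bounds.
\end{proof}

\subsection{Proof of the Main Theorem}

Part (c) follows from Theorem~\ref{thm:lower} and from Theorem~\ref{thm:upper}
with $\kappa=0.6$, because $(1.8+\sqrt{3h(0.6)})^2<8.238$. For fixed $R$, the
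same two theorems give the ratio $2/8.24>0.24$. Hence (a) follows from (b).

In part (d) we have $N=o(D)$, so $(ef/N)^{dN/2}\le\exp\{o(D)+o(1)f\}$. The
$\chi^2_D$ tail bound and \eqref{eq:crude} then exclude local optima with
$|f/D-1|>\delta$, for every fixed $\delta>0$.

For part (b) it remains to treat $D/N\to\alpha<\infty$. By
Theorem~\ref{thm:lower}, it suffices to exclude local optima with $f/N=x^2$ and
\[
x^2\ge\tfrac32\max\big\{27/4,\ (\sqrt5+\sqrt\alpha)^2\big\}.
\]
By Theorem~\ref{thm:upper}, \eqref{eq:large} and compactness, we need only find
for each such $x$ a $\kappa$ with $\Psi_\kappa(x^2)<0$. Put $c=\sqrt{2/3}$ and
$r=cx-\sqrt5$. Then $x>3.18$ and $\sqrt\alpha\le r<x$. The term
$\alpha\log(ex^2/\alpha)$ increases in $\alpha$ on $[0,x^2]$. With
$\kappa=3/(2x)$, it is therefore enough to show that
\[
6+6\log\frac{2x}3-\frac{27}{2x^2}\ <\ x^2-r^2-2r^2\log\frac xr
\qquad\text{for }x\ge3.18 .
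\]
At $x=3.18$ the left side is below $9.18$ and the right side is above $9.41$.
The derivative of the left side is $6/x+27/x^3$. It is at most $2.73$, $2.35$
and $1.93$ on $[3.18,3.5]$, $[3.5,4]$ and $[4,\infty)$, respectively. With
$y=r/x$, the inequality $y\log(1/y)\le\sqrt y\,(1-y)$ shows that the derivative
of the right side is at least
\[
2(x-r)\big[(c-\sqrt y)^2+\tfrac13\big].
\]
This exceeds $2.4$ on $[3.18,4]$ and $1.97$ on $[4,\infty)$. So the difference
between the two sides never falls below $0.1$. \qed

\section{Applications to Tensor Projection}\label{sec:app}

We now fix $d\ge3$ and $R$, and constants may depend on both. We give two
applications, one to rank-one deflation and one to the choice of local optimum.

\subsection{Rank-One Deflation}

The projection of \citet{yuliu} builds its subspaces from one rank-one term at a
time. Consider an idealized version, which at each step takes a best rank-one
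term whose factors are orthogonal to the earlier ones. It makes no attempt to
use the $R^d-R$ off-diagonal entries of the core, yet it loses nothing
asymptotically.

\begin{theorem}[Exact Optimum]\label{thm:exact}
For a standard Gaussian tensor of fixed order $d\ge3$ and for fixed rank $R$,
$\OPT/(nR)\to s_d$ in probability. Idealized rank-one deflation attains this
limit.
\end{theorem}

\begin{proof}
The upper bound is in Theorem~\ref{thm:upper}. For the lower bound we use the
rank-one result of \citet{dartois} and \citet{bates}:
$\|\cT\|_\sigma/\sqrt n\to\sqrt d\,E_0(d)=\sqrt{s_d}$ in probability.

Following \citet{paouris}, we convert an upper tail into a lower tail. Let
$\Phi$ be the standard normal distribution function. By the inequality of
\citet{ehrhard}, $q(t)=\Phi^{-1}(\Prob(\|\cT\|_\sigma\le t\sqrt n))$ is concave.
It vanishes at the median, which is $\sqrt{s_d}+o(1)$. By \eqref{eq:tail} at
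rank one, $q(\sqrt{s_d}+\delta)\ge\sqrt{c_d\delta n}$ for large $n$. Concavity
then gives, for fixed $\varepsilon>0$,
\[
q(\sqrt{s_d}-\varepsilon)\le-(1-o(1))\,\varepsilon\sqrt{c_dn/\delta}.
\]
As $\delta$ is arbitrary,
$\Prob(\|\cT\|_\sigma\le(\sqrt{s_d}-\varepsilon)\sqrt n)=e^{-\omega(n)}$.

The same estimate holds when each mode is restricted to a fixed subspace of
codimension $R$. Tuples of such subspaces have an $\varepsilon$-net of size
$e^{O(n)}$, and the restricted spectral norm is $d\|\cT\|_\sigma$-Lipschitz in
the projections. So whp \emph{every} such restriction has spectral norm at least
$(\sqrt{s_d}-O(\varepsilon))\sqrt n$. Each of the $R$ deflation steps therefore
produces a diagonal core entry of at least this size.
\end{proof}

\subsection{When the Choice of Local Optimum Matters}

We first show that the global maximum is strictly curved.

\begin{lemma}[Curvature]\label{lem:gap}
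There are constants $c,r_0>0$ such that whp, in the chart around any global
maximizer, $f(A)\le\OPT-cn\|A\|^2$ for all $\|A\|\le r_0$.
\end{lemma}

\begin{proof}
Whp $\|\cT\|_\sigma=O(\sqrt n)$, and then the remainder in \eqref{eq:taylor} is
$O(n\|A\|^3)$. By Theorem~\ref{thm:exact}, it is enough to show for some
$\delta>0$ that whp $M\succeq cI$ at all local optima with $|f/N-s_d|\le\delta$.

Apply Lemma~\ref{lem:det} with $\kappa=\kappa_d$, $K=s_d+1$ and
$B>\max(KR,e^2)$. For these cores the exponent in \eqref{eq:det} is at most
$O(\delta)N$, and integration over $\cS$ costs $e^{o(N)}$. An eigenvalue below
$1/B$ lowers this bound by $m/2$. If there is no such eigenvalue, then
\[
\|\cS-\cV\|_F\ge\sqrt f-\frac{\kappa m}{\sqrt f}\sum_i\tr\Lambda_i^{1/2}.
\]
The square root is strictly concave. So for any $\beta>0$ and small enough
$\delta$, cores with $\|\Lambda-s_dI\|>\beta$ have exponentially small expected
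count.

For the other cores, use \eqref{eq:factor} with $Y=8I_D\oplus(2d-2)^{-1}I$. By
\eqref{eq:eta}, the core block of $\Delta-Y^{-1}-\eta(Y)$ is at least $I/8$. Its
other blocks equal $\Lambda_i/2-(2d-2+o(1))I$. These are uniformly positive for
small $\beta$, since $s_d>4(d-1)$. Conditioning on $\gamma=0$ removes some
Gaussian coordinates, so it can only decrease $\eta(Y)$, $\sigma$ and $v$.

Now (F3) and \eqref{eq:v} give $Z\succeq cI$, and hence $M\succeq cI$, except
with conditional probability $e^{-c'n}$. Here $c$ and $c'$ do not depend on
$\delta$. By Lemma~\ref{lem:count}, Cauchy--Schwarz and \eqref{eq:det}, the
expected number of exceptions is at most $\exp\{O(\delta)N-c'n/2+o(N)\}$. This
tends to zero for small $\delta$.
\end{proof}

\begin{theorem}[No Concentration]\label{thm:spread}
For a standard Gaussian tensor of fixed order $d\ge3$ and for fixed rank $R$,
there is $c>0$, depending on $d$ and $R$, such that whp $f$ has a local
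maximizer with value at most $(1-c)\OPT$.
\end{theorem}

\begin{proof}
Write $\cT=\sqrt{1-\varepsilon^2}\,\cT'+\varepsilon\cT''$ with independent
standard Gaussian tensors $\cT'$ and $\cT''$. Let $U'$ be a global maximizer for
$\cT'$. Let $\widehat U$ maximize the objective $f$ of $\cT$ on the closed ball
of radius $r\le r_0$ around $U'$. Whp the objectives of $\cT$ and $\cT'$ differ
by $O(\varepsilon n)$ everywhere. By Lemma~\ref{lem:gap}, if $\varepsilon$ is a
small multiple of $r^2$, then $\widehat U$ is interior and so is a local
maximizer.

Let $\cW'$ be the projection of $\cT'$ at $U'$, and $\widehat\cW$ the projection
of $\cT$ at $\widehat U$, both scaled to unit norm. For a small constant $r$ we
have $\langle\cW',\widehat\cW\rangle\ge1/2$ whp.

Fix $t>0$, and suppose that along a subsequence
\[
\Prob\Big(\sqrt{f(\widehat U)}\ge\sqrt{s_dN}-\varepsilon t\sqrt n/4\Big)\ge2p>0 .
\]
Replace $\cT''$ by $\cT''+t\sqrt n\,\cW'$. This increases
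$\langle\cT,\widehat\cW\rangle$ by at least $\varepsilon t\sqrt n/2$. Under the
shifted law, the event $\sqrt\OPT\ge\sqrt{s_dN}+\varepsilon t\sqrt n/4$ therefore
has probability at least $p$. The likelihood ratio of the shift has second
moment $e^{t^2n}$. By Cauchy--Schwarz, the same event has probability at least
$p^2e^{-t^2n}$ under the original law. For $t<c_d\varepsilon/4$ this contradicts
\eqref{eq:tail}. Theorem~\ref{thm:exact} completes the proof.
\end{proof}

\begin{theorem}[Signal]\label{thm:signal}
Fix $d\ge3$ and $R$. Let $\cT$ be standard Gaussian, and let $\cW$ be a
deterministic tensor of Tucker rank at most $R$ and Frobenius norm $\lambda$,
where $\sqrt n\ll\lambda\ll n^{(d-1)/2}$. Whp the objective of $\cW+\cT$ has
maximum $(1+o(1))\lambda^2$ and a local maximizer with value $(s_d+o(1))nR$.
\end{theorem}

\begin{proof}
The first claim follows from the triangle inequality, since $\OPT=O(n)$ for
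$\cT$. Let $U'$ be a global maximizer for $\cT$. By rotation invariance we may
take it to be uniformly distributed. Let $V_i$ be an orthonormal basis of the
mode-$i$ subspace of $\cW$. On the ball of radius $n^{-1/2}$ around $U'$, we
have $\|U_i^\top V_i\|=O(n^{-1/2})$ in probability, uniformly in $U$. So adding
$\cW$ changes $\sqrt f$ on this ball by $O(\lambda n^{-d/2})=o(n^{-1/2})$. By
Lemma~\ref{lem:gap}, $\sqrt f$ is smaller on the boundary than at $U'$ by at
least a constant times $n^{-1/2}$. Hence the new objective attains its maximum
over the ball at an interior point. Its value is given by
Theorem~\ref{thm:exact}.
\end{proof}

For $d=3$ this range of $\lambda$ extends past the level $n^{3/4}$ at which
spectral initialization recovers a well-conditioned signal \citep{zhangxia}.
There a good projection is owed to the initialization, because the local optima
are far from equivalent.

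\section{Discussion}

The results leave several questions open.

(1) We do not claim that the lower constants $2$ and $27/4$ are sharp. The exact
optimum and the failure of concentration are proved for fixed $R$ only. We
expect both to persist for $d=3$ and $R=o(\sqrt n)$.

(2) For higher orders with $D=o(N)$, Theorem~\ref{thm:lower} and the choice
$\kappa=(d\log d)^{-1/2}$ in Theorem~\ref{thm:upper} give a ratio of at least
$(1-o_d(1))/\log d$. Thus the loss is at most logarithmic in the order.

(3) All bounds are asymptotic and assume Gaussian entries, equal side lengths
and equal ranks. They apply to any method that reaches a local optimum, but they
do not bound the time needed to reach one.

\section{Conclusion}

We have studied the assumption that the local optima of a Tucker projection are
interchangeable. For large three-mode Gaussian tensors it holds up to a
universal constant at every rank, and up to $1-o(1)$ once the rank is much
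larger than $\sqrt n$. At fixed rank the optimum is asymptotically $R$ times the
rank-one optimum, the constant cannot be replaced by one, and a low-rank signal
can destroy the guarantee.

\end{document}
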